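# Realizability and Coverage Suffice for Federated Offline RL in Block MDPs with Diverse Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated offline reinforcement learning is usually measured against a learner that pools all the data. That learner needs more than coverage and a realizable value function, for example a second class that contains density ratios. We show that knowing which transitions came from the same client can replace this second class.

Consider a block MDP with unknown latent states, in which the clients cover all policies on average. Suppose their unknown decision rules vary nondegenerately at every latent state, and that either the rules are independent across latent states or the time step is observed. Then a finite class containing $Q^*$ and two transitions from each of polynomially many clients suffice to learn a near-optimal policy. With the other parameters fixed and enough clients, $\epsilon^{-2-o(1)}$ transitions in total suffice for accuracy $\epsilon$. Under the same assumptions, learning from i.i.d. samples of the averaged distribution can require exponentially many samples in the horizon.

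For general MDPs, suppose that the action values of a finite policy class are realizable and that the comparator's occupancy lies in the span of the clients' occupancies. The optimal error with $N$ clients and $M\ge2$ transitions each is then of order $N^{-1/4}M^{-1/2}$. Our guarantees are statistical: the algorithms enumerate the value class.

## 1 Introduction

In federated offline reinforcement learning (RL), each of $N$ clients holds $M$ transitions logged by its own unknown behavior policy. Shen et al. (2023) proposed FedOPO for this setting. It trains an actor together with two critics, one for values and one for density ratios. They credit federation with faster training, a smaller statistical error, and better coverage from diverse behavior policies.

Statistically, these are the gains of holding $NM$ samples from the clients' averaged distribution. That benchmark has a known limit: coverage and a realizable value function are not enough to learn from it (Foster et al., 2022). FedOPO's global guarantee assumes in addition that the density ratios are realizable.

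We show that diversity is worth more than the coverage it adds. The Bellman residual of the true value function has mean zero under *each* client's distribution. Every client therefore supplies a moment condition, as a density-ratio critic would. Two transitions reveal almost nothing about one client's moment. However, the product of their residuals is an unbiased estimate of its square, and these squares can be averaged over clients. The main work is to show when such moments determine the value function, and how accurately.

### 1.1 Related works

The closest results fall into three groups.

**Federated offline RL.** Shen et al. (2023) build on AlgaeDICE (Nachum et al., 2019) and require coverage only from the average of the clients. Woo et al. (2024) weaken this to single-policy coverage in tabular MDPs. Zhou et al. (2024) treat linear MDPs. These works aim to match a learner with pooled data.

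**Offline RL under realizability.** Chen and Jiang (2019) conjectured that coverage and realizability do not suffice. Foster et al. (2022) proved this, and Jia et al. (2024) extended it to policy evaluation from trajectories, using block MDPs as hard instances. Positive results add one of the following assumptions:

- Bellman completeness (Chen and Jiang, 2019; Xie et al., 2021).
- A ratio class (Xie and Jiang, 2020; Zhan et al., 2022).
- Linear action values for all policies (Tkachuk et al., 2024; Zheng, 2026).
- Pushforward coverage (Xie and Jiang, 2021). In a block MDP this can cost the inverse of the smallest latent-state probability, which does not enter our bounds.

We use none of these. We do use several existing tools: pairwise tournaments (Xie and Jiang, 2021; Liu et al., 2025), weighted average Bellman errors (Jiang et al., 2017; Zanette and Wainwright, 2022), and pessimism over a version space (Xie et al., 2021).

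**Diverse data and instruments.** Levine et al. (2025) learn representations by comparing two agents' data, given an encoder class and deterministic latent dynamics. Schur (2026) identifies latent actions from demonstrator diversity. Liao et al. (2021) use instruments against confounding in RL. Our product statistic is a split-sample instrumental variable estimator (Angrist and Krueger, 1995; see also Bibaut et al., 2024), with the client as the instrument. The fourth-root rate it leads to is familiar from signal detection (Ingster and Suslina, 2003).

### 1.2 Main contributions

**C1) Learning without a ratio critic.** In block MDPs with all-policy average coverage and diverse clients (Assumptions 1–3), $Q^*\in\mathcal F$ is the only representation condition needed. Two transitions per client suffice, and the speedup in $N$ is linear up to a factor $\epsilon^{-o(1)}$ (Theorem 1). The key step is an inequality for random policies: if the rules at different latent states are independent, a reward that nearly vanishes for the clients is nearly a shaping reward (Lemma 1).

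**C2) A separation from pooled data.** Under the same assumptions, i.i.d. samples from the averaged distribution can be exponentially less useful (Theorem 2). The construction adapts those of Foster et al. (2022) and Jia et al. (2024) to our data model.

**C3) The optimal speedup under single-policy coverage.** In any MDP, realizable action values for a finite policy class give error $O(N^{-1/4}M^{-1/2})$ against each member whose occupancy the clients span (Theorem 3). This rate is optimal, and $M=1$ permits no consistent learning over this class of problems (Theorem 4).

## 2 Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma,\rho)$ with rewards in $[0,1]$ and initial distribution $\rho$. The state space is finite but arbitrarily large. Let $A=|\mathcal A|\ge2$ and $H=1/(1-\gamma)$.

Values are normalized, so $Q^\pi(s,a)=(1-\gamma)\mathbb E[\sum_t\gamma^tr_t\mid s,a]\in[0,1]$. The return is $J(\pi)=\mathbb E_\rho V^\pi$, and its maximum is $J^*$.

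Let $d^\pi$ be the normalized discounted occupancy. Every history-dependent policy has the same occupancy as some stationary policy (Puterman, 1994, Section 6.9). For a function $X$ of a transition, let $\langle X\rangle_\pi$ be its mean under $(s,a)\sim d^\pi$ and $s'\sim P(\cdot|s,a)$. Every $g:\mathcal S\to\mathbb R$ satisfies the flow identity

$$\langle g(s)-\gamma g(s')\rangle_\pi=(1-\gamma)\,\mathbb E_\rho\, g. \tag{1}$$

The learner has a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,1]$. For $f\in\mathcal F$, let $\pi_f$ be a greedy policy and define the residual

$$\mathcal E_f(s,a,s')=f(s,a)-(1-\gamma)r(s,a)-\gamma\max_{a'}f(s',a')\in[-1,1].$$

## 3 FedIV: A Federated Offline Algorithm Without a Ratio Critic

We first state the model, then show what the clients reveal, and finally give the algorithm.

### 3.1 Federated offline policy optimization

The stationary behavior policies $\sigma^1,\dots,\sigma^N$ are drawn independently from an unknown law $\nu$ and are not observed. Client $n$ holds $M$ independent transitions with $(s,a)\sim d^{\sigma^n}$, their rewards, and $M$ initial states. Let $\bar d=\mathbb E_{\sigma\sim\nu}d^\sigma$. When $M=1$, this is the usual centralized model of i.i.d. samples from $\bar d$.

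**Assumption 1** (coverage). *Every policy $\pi$ satisfies $d^\pi(s,a)\le C\,\bar d(s,a)$ for all $(s,a)$.*

This is the coverage assumption of Shen et al. (2023), stated for the population average. No single client needs to satisfy it.

**Assumption 2** (block MDP; Du et al., 2019). *The states are partitioned into $K$ blocks. Each block $z$ carries a distribution $q_z$ such that $\rho$ and every $P(\cdot|s,a)$ are mixtures of the $q_z$.*

The learner knows neither the blocks nor a class containing them.

A *rule* at $z$ is the restriction of a policy to block $z$. We write $\sigma_z$ for the rule of $\sigma$ at $z$ and $\sigma_{-z}$ for its other rules. An action $a$ also denotes the constant rule that plays $a$. For $g:\mathcal S\times\mathcal A\to\mathbb R$ and a rule $\lambda$, let

$$g(z,\lambda)=\mathbb E_{s\sim q_z,\,a\sim\lambda(\cdot|s)}\,g(s,a).$$

We call $\lambda$ *$D$-spanned at $z$* if, almost surely,

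$$g(z,\lambda)^2\le D\,\mathbb E\big[g(z,\sigma_z)^2\mid\sigma_{-z}\big]\quad\text{for all }g. \tag{2}$$

**Assumption 3** (diversity). *Every constant rule is $D$-spanned at every block, and one of the following holds.*

- ***(I)*** *The rules $\sigma_z$ are independent across blocks.*
- ***(S)*** *The learner observes a stage index that is constant on blocks. Each transition increases it by one, except that blocks of the last stage are absorbing.*

**Remark 1.** Suppose each client follows a base policy but, independently at each block with probability $\alpha$, adopts one uniformly random action as a habit. Then (2) holds for constant rules with $D=A/\alpha$. Any common base policy gives (I). Under (S), each client may have its own arbitrary base policy.

### 3.2 Clients as instruments

Split each client's transitions into two halves of size $M_0=\lfloor M/2\rfloor$. Let $\hat X_n^{(1)}$ and $\hat X_n^{(2)}$ be the averages of $X$ over the two halves. Then

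$$\mathbb E\big[\hat X^{(1)}_n\hat X^{(2)}_n\big]=\mathbb E_{\sigma\sim\nu}\langle X\rangle_\sigma^2=:\|X\|_\nu^2. \tag{3}$$

We now study what this seminorm controls. Let $h^\sigma(z)=\mathbb E[\gamma^{T_z}]$, where $T_z$ is the first time that $\sigma$, started from $\rho$, is in block $z$. Let $\bar h=\mathbb E_\nu h^\sigma$. Note that $\bar d(z)\le\bar h(z)$.

**Lemma 1** (invisible rewards are shaping rewards). *Suppose Assumption 2 and (I) hold. For every $G:\mathcal S\times\mathcal A\to\mathbb R$ there is a function $\bar V$, constant on blocks, with $(1-\gamma)\mathbb E_\rho\bar V=\mathbb E_\nu\langle G\rangle_\sigma$ and the following property. Let*

$$R(s,a)=G(s,a)+\gamma\,\mathbb E[\bar V(s')\mid s,a]-\bar V(s).$$

*Whenever $\lambda$ is $D$-spanned at $z$,*

$$\bar h(z)\,|R(z,\lambda)|\le\sqrt2\,H(\sqrt D+K)\,\|G\|_\nu. \tag{4}$$

The latent dynamics are arbitrary here and may contain cycles.

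Shaping rewards are eliminated by restricting attention to one action. A *cell* is a set $B=\mathcal S_B\times\{b\}$, where $\mathcal S_B=\mathcal S$ under (I) and $\mathcal S_B$ is a single stage under (S). There are at most $AK$ cells, and the learner knows them.

**Lemma 2** (every block is visible). *Under Assumptions 1–3, if $G$ vanishes outside a cell $\mathcal S_B\times\{b\}$, then every block $z$ satisfies*

$$\bar d(z)\,|G(z,b)|\le 6CH^2K(\sqrt D+K)\,\|G\|_\nu.$$

Next, fix $f,f'\in\mathcal F$. Let $u(s)=\max_a|f(s,a)-f'(s,a)|$, attained at the action $a_u(s)$. For $t>0$ and a cell $B$, define

$$W_t(s)=u(s)\mathbf 1\{u(s)>t\},\qquad m(t)=\mathbb E_{\bar d}\,W_t,$$

$$w_{t,B}(s,a)=\mathbf 1\{(s,a)\in B,\ a=a_u(s),\ u(s)>t\}\,\operatorname{sign}\big(f(s,a)-f'(s,a)\big).$$

**Lemma 3** (identification). *Under Assumptions 1–3, if $f'=Q^*$, then for every $t>0$,*

$$m(t)\le\Lambda\max_B\|w_{t,B}\,\mathcal E_f\|_\nu,\qquad\Lambda:=6AC^2H^4K^3(\sqrt D+K).$$

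### 3.3 Algorithm development

Estimating the seminorm in Lemma 3 directly through (3) would give error of order $N^{-1/4}$. To do better, we replace the first factor in (3) by a truncated quantity of much smaller variance, and we search over scales.

**Scales.** Given $\epsilon\in(0,1)$ and $\eta\in(0,1]$, set

$$\Gamma=8C\Lambda,\quad L=\Gamma^{1/\eta},\quad t_0=\frac{\epsilon}{4CH},\quad t_j=t_0L^j,\quad\mu_j=t_0\Gamma^{-j}.$$

Let $\iota=\log\big(2AK|\mathcal F|(1+\log_2(1/t_0))/\delta\big)$.

**Local scores.** A *test* is a tuple $(f,f',j,B)$ with $t_j<1$. For each test, let $w=w_{t_j,B}$ and $W=W_{t_j}(s)$, and define

$$X=w\,\mathcal E_f,\qquad Y=w\,(\mathcal E_f-\mathcal E_{f'}),\qquad Z=Y\,\mathbf 1\{|Y|\le2t_{j+1}\}.$$

Client $n$ computes

$$S_n=\hat Z_n^{(1)}\hat X_n^{(2)}-\frac{\hat W_n^{(1)}\hat W_n^{(2)}}{8C\Lambda^2}-\frac{\mu_j^2}{8\Lambda^2}. \tag{5}$$

The last two terms form a threshold that adapts to the unknown quantity $m(t_j)$.

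**Algorithm 1: FedIV**

1. **Input:** $\mathcal F,\epsilon,\delta,\eta$, the cells, and upper bounds $C,D,K$.
2. Form $\lceil8\iota\rceil$ groups of clients of equal size, discarding any remainder.
3. **Each client** computes the score (5) for every test.
4. **The server** averages the scores within each group. A test rejects $f$ if at least half of its group averages are positive.
5. **Output** $\pi_f$ for any $f$ that no test rejects.

The algorithm uses one round of communication, and the server needs only sums of scores.

## 4 Theoretical Results

We first treat all-policy coverage and then single-policy coverage. All proofs are in the supplementary material.

### 4.1 Learning under all-policy coverage

**Theorem 1.** *Suppose Assumptions 1–3 hold, $Q^*\in\mathcal F$, and $M\ge2$. There is an absolute constant $c$ such that, if*

$$N\ge c\,\Gamma^5\,\iota\left(1+\frac1{Mt_0^2}+\frac{\Gamma^{2/\eta}}{M^2t_0^{2+2\eta}}\right), \tag{6}$$

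*then Algorithm 1 returns $\hat\pi$ with $J^*-J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$.*

**Remark 2** (sample size and speedup). With $\eta=1$ and $M=2$, the number of clients in (6) is polynomial in $A,C,D,H,K,1/\epsilon$ and $\log(|\mathcal F|/\delta)$. It does not depend on $|\mathcal S|$.

Now fix $A,C,D,H,K$ and take $\eta=(\log(1/\epsilon))^{-1/2}$. Then (6) holds once $N\ge3c\Gamma^5\iota$ and $NM\ge\epsilon^{-2-o(1)}\log(|\mathcal F|/\delta)$. The exponent 2 is already necessary for a two-armed bandit.

The second transition per client cannot be dropped.

**Theorem 2.** *For every integer $T\ge2$ there is a family of instances that satisfy Assumptions 1–3 with (I) and*

$$A=2,\quad C=50,\quad D=5,\quad H=10T+1,\quad K=2T+3.$$

*They share a class $\mathcal F$ of size two that contains $Q^*$. For every learner with $M=1$ and $N\le2^T$, some instance has $J^*-J(\hat\pi)\ge1/1500$ with probability at least $1/3$.*

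On this family, $\mathrm{poly}(T)$ clients with two transitions each suffice for that accuracy, while $2^T$ i.i.d. transitions from $\bar d$ do not.

### 4.2 Learning under single-policy coverage

We now drop Assumptions 1–3. Let the *span coefficient* $\kappa_\nu(\pi)$ be the least $\kappa$ such that

$$\langle G\rangle_\pi^2\le\kappa\,\|G\|_\nu^2\quad\text{for all }G:\mathcal S\times\mathcal A\to\mathbb R.$$

If $d^\pi=\mathbb E_\nu[\beta(\sigma)d^\sigma]$ for signed weights $\beta$, then $\kappa_\nu(\pi)\le\mathbb E\beta^2$. Let $\hat\nu$ be the empirical law of the $N$ behavior policies.

Let $\Pi$ be a finite class of stationary policies. Define $\mathcal E_{f,\pi}$ as $\mathcal E_f$ with $f(s',\pi)$ in place of the maximum. Let $\hat f(\pi)$ be the average of $f(s_0,\pi)$ over all initial states. Set

$$U(f,\pi)=\frac1N\sum_n\hat{\mathcal E}^{(1)}_{f,\pi,n}\hat{\mathcal E}^{(2)}_{f,\pi,n},\qquad\iota'=\log\frac{6|\mathcal F||\Pi|}{\delta},\qquad\tau=\frac2{M_0}\sqrt{\frac{\iota'}N}.$$

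The pessimistic version of the algorithm outputs

$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \min\{\hat f(\pi):f\in\mathcal F,\ U(f,\pi)\le\tau\}. \tag{7}$$

**Theorem 3.** *In any MDP, suppose $Q^\pi\in\mathcal F$ for all $\pi\in\Pi$, $M\ge2$, and $N\ge4\iota'$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*

$$J(\pi)-J(\hat\pi)\le7H\sqrt{\kappa_{\hat\nu}(\pi)}\Big(\frac{\iota'}{NM^2}\Big)^{1/4}, \tag{8}$$

$$J(\pi)-J(\hat\pi)\le9H\sqrt{\kappa_\nu(\pi)}\Big[\Big(\frac{\iota'}{NM^2}\Big)^{1/4}+\sqrt{\frac{\iota'}N}\Big]. \tag{9}$$

*The bound (8) also holds for arbitrary fixed behavior policies.*

With independent rules, ordinary coverage implies span coverage.

**Corollary 1.** *Suppose Assumption 2 and (I) hold. At every block visited by $\pi$, suppose that $d^\pi(z)\le C_\pi\bar d(z)$ and that $\pi_z$ is $D$-spanned. Then*

$$\sqrt{\kappa_\nu(\pi)}\le1+\sqrt2\,C_\pi HK(\sqrt D+K).$$

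**Theorem 4.** *Let $\kappa\ge128$ and $N,M\ge1$. There is a family of block MDPs with $\gamma=1/2$, $K=11$, independent rules, and common classes with $|\mathcal F|=|\Pi|=2$, in which both $\pi\in\Pi$ satisfy*

$$Q^\pi=Q^*\in\mathcal F,\qquad d^\pi\le8\bar d,\qquad\kappa_\nu(\pi)\le\kappa.$$

*For every learner, some instance has, with probability at least $1/3$,*

$$\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)\ge c'\min\Big\{1,\ \frac{\sqrt\kappa}{(NM(M-1))^{1/4}}\Big\},$$

*where $c'>0$ is an absolute constant. Moreover, $\kappa_{\hat\nu}(\pi)\le2\kappa$ with probability at least $1-8e^{-N/64}$.*

**Remark 3** (square-root speedup). For fixed $\gamma,|\mathcal F|,|\Pi|,\delta$ and large $N$, the bound (8) is therefore optimal in $N$, $M$ and $\kappa$. The data needed per client falls only as $1/\sqrt N$. With $M=1$, no number of clients is enough.

## 5 Conclusions

In block MDPs with all-policy coverage and diverse clients, client identities replace the density-ratio critic and give an exponential advantage over i.i.d. pooled data. When only the comparator is covered, and the action values of the policy class are realizable, the optimal speedup drops to $\sqrt N$.

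Our algorithms enumerate the value class, and the polynomial in Theorem 1 is large and not optimized. We leave open whether the factor $\epsilon^{-o(1)}$ is necessary and whether Theorem 1 extends to low-rank MDPs.

---

# Supplementary Material

## A Preliminary

Under Assumption 2, the state has law $q_z$ on each entry to block $z$, independently of the past. Under a stationary policy the blocks therefore form a Markov chain. We write $p(z,\lambda)$ for the row vector of next-block probabilities under rule $\lambda$.

### A.1 Proof of Lemma 1

*Proof.* Let $V^\sigma(z)$ be the expected discounted sum of $G$, without normalization, when $\sigma$ starts from $q_z$. Define

$$\mathcal J(\sigma)=\mathbb E_\rho V^\sigma=H\langle G\rangle_\sigma,\qquad\bar V=\mathbb E_\nu V^\sigma,$$

$$\mathrm{Adv}^\sigma(z,\lambda)=G(z,\lambda)+\gamma p(z,\lambda)V^\sigma-V^\sigma(z).$$

Then $\bar V$ has the stated mean. Fix $z$ and a rule $\lambda$ that is $D$-spanned at $z$, and put $\Phi(\sigma)=\mathrm{Adv}^\sigma(z,\lambda)$. We have $R(z,\lambda)=\mathbb E\Phi$.

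*Step 1: changing one rule.* Let $\sigma'$ be an independent copy of $\sigma$. Let $\sigma^{(y)}$ be $\sigma$ with its rule at $y$ replaced by $\sigma'_y$, and set $\Delta_y=V^{\sigma^{(y)}}(y)-V^\sigma(y)$. Let $h^\sigma(x,y)\in[0,1]$ be the discounted probability of hitting block $y$ from block $x$.

The two policies agree until $y$ is hit, so

$$V^{\sigma^{(y)}}(x)-V^\sigma(x)=h^\sigma(x,y)\Delta_y. \tag{10}$$

In particular, $\mathcal J(\sigma^{(y)})-\mathcal J(\sigma)=h^\sigma(y)\Delta_y$. Hence

$$\mathbb E[h^\sigma(y)^2\Delta_y^2]=2\,\mathbb E\operatorname{Var}(\mathcal J\mid\sigma_{-y})\le2H^2\|G\|_\nu^2=:\zeta_0^2. \tag{11}$$

Equation (10) also gives

$$\mathrm{Adv}^\sigma(y,\sigma'_y)=\big(1-\gamma p(y,\sigma'_y)h^\sigma(\cdot,y)\big)\Delta_y,$$

$$\Phi(\sigma^{(y)})-\Phi(\sigma)=\big(\gamma p(z,\lambda)h^\sigma(\cdot,y)-h^\sigma(z,y)\big)\Delta_y.$$

Both quantities are at most $|\Delta_y|$ in absolute value.

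*Step 2: policies that reach $z$.* For fixed $\sigma$, apply (2) to the advantage function, using the independent rule $\sigma'_z$. Together with Step 1, this gives

$$\big|\mathbb E[h^\sigma(z)\Phi(\sigma)]\big|^2\le D\,\mathbb E\big[h^\sigma(z)^2\mathrm{Adv}^\sigma(z,\sigma'_z)^2\big]\le D\zeta_0^2. \tag{12}$$

*Step 3: removing the weight $h^\sigma(z)$.* We use the hybrid argument of O'Donnell et al. (2005), with the trajectory playing the role of the decision tree.

Run the block chain of $\sigma$ from $\rho$, stopping after each visit with probability $1-\gamma$. Given $\sigma$, it visits $z$ with probability $h^\sigma(z)$. Let $y_1,\dots,y_k$ be the distinct blocks visited, in order. Let $\sigma^{[i]}$ use the rules of $\sigma$ at $y_1,\dots,y_i$ and those of $\sigma'$ elsewhere.

The policy $\sigma^{[0]}=\sigma'$ is independent of the trajectory. The probability of a trajectory depends only on the rules at blocks it visits. By (I), the pair (trajectory, $\sigma^{[k]}$) therefore has the same law as (trajectory, $\sigma$). Thus

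$$\big|\mathbb E[h^\sigma(z)\Phi(\sigma)]-\bar h(z)\mathbb E\Phi\big|
=\big|\mathbb E\big[\mathbf 1\{z\text{ visited}\}\big(\Phi(\sigma^{[k]})-\Phi(\sigma^{[0]})\big)\big]\big|
\le\mathbb E\sum_{i\le k}\big|\Phi(\sigma^{[i]})-\Phi(\sigma^{[i-1]})\big|.$$

Fix a block $y$ and a path $\varphi$ that ends at its first visit to $y$. Let $\mathrm{pr}_\sigma(\varphi)$ be the probability that the trajectory begins with $\varphi$. This depends only on the rules at the earlier blocks of $\varphi$.

Consider the hybrid that uses $\sigma$ at those blocks and $\sigma'$ elsewhere. It has law $\nu$, it is independent of $\sigma_y$, and it assigns $\varphi$ the same probability as $\sigma$ does. The contribution of $\varphi$ to the last expectation is therefore

$$\mathbb E\big[\mathrm{pr}_\sigma(\varphi)\,|\Phi(\sigma^{(y)})-\Phi(\sigma)|\big].$$

For each $y$ we have $\sum_\varphi\mathrm{pr}_\sigma(\varphi)=h^\sigma(y)$. By Step 1 and (11), the total is at most $\sum_y\mathbb E[h^\sigma(y)|\Delta_y|]\le K\zeta_0$. Adding (12) proves (4). □

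### A.2 Proof of Lemma 2

We first show that coverage survives a restart. Let $d_y^\pi$ be the occupancy of $\pi$ started from $q_y$.

**Lemma 4.** *Under Assumptions 1 and 2, every possibly nonstationary policy $\pi$ satisfies $\bar h(y)\,d^\pi_y(z)\le C\bar d(z)$ for all blocks $y,z$.*

*Proof.* Draw $\sigma\sim\nu$, follow it until the first visit to $y$, and then switch to $\pi$. The occupancy of this policy is at least $\bar h(y)d_y^\pi$. By Assumption 1 it is at most $C\bar d$. □

*Proof of Lemma 2.* Fix an action $a\ne b$, so that $G(\cdot,a)=0$.

*Case (I).* Take $\bar V$ and $R$ from Lemma 1, and let $\zeta$ be the right side of (4). Let $p_a$ be the block transition matrix of action $a$. Since $R(\cdot,a)=(\gamma p_a-I)\bar V$, we have

$$\bar V=-\sum_{k\ge0}(\gamma p_a)^kR(\cdot,a).$$

For $e\in\{a,b\}$, let $\pi_e$ play $e$ once and then $a$ forever. By Lemma 4 and (4),

$$\bar h(y)\,|\gamma p(y,e)\bar V|\le H\bar h(y)\sum_zd_y^{\pi_e}(z)|R(z,a)|\le HC\sum_z\bar d(z)|R(z,a)|\le HCK\zeta.$$

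Finally,

$$G(y,b)=R(y,b)-R(y,a)-\gamma\big(p(y,b)-p(y,a)\big)\bar V.$$

Hence $\bar d(y)|G(y,b)|\le(2+2HCK)\zeta\le4HCK\zeta$, which implies the claim.

*Case (S).* We may assume $z\subseteq\mathcal S_B$, since otherwise $G(z,b)=0$. The occupancies of the blocks in a stage do not depend on the rules used in that stage. Given $\sigma_{-z}$, the mean $\langle G\rangle_\sigma$ is therefore a constant plus $d^\sigma(z)G(z,\sigma_z)$, and $d^\sigma(z)$ is fixed.

Let $g_0$ and $v$ be the conditional mean and variance of $G(z,\sigma_z)$. Applying (2) to $G-g_0$, with the rules $b$ and $a$, gives $|G(z,b)-g_0|\le\sqrt{Dv}$ and $|g_0|\le\sqrt{Dv}$. Thus

$$\|G\|_\nu^2\ge\mathbb E[d^\sigma(z)^2v]\ge\frac{\bar d(z)^2G(z,b)^2}{4D},$$

which is stronger than the claim. □

### A.3 Proof of Lemma 3

*Proof.* Let $G_B(s,a)=w_{t,B}(s,a)\,\mathbb E[\mathcal E_f\mid s,a]$, and let $b_B$ be the action of cell $B$. Let $\pi$ be the policy $a_u$, and let $P^\pi$ be its transition operator.

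The residual of $Q^*$ has conditional mean zero, and $|\max_af(s,a)-\max_aQ^*(s,a)|\le u(s)$. Therefore

$$\sum_BG_B(s,b_B)\ge\mathbf 1\{u(s)>t\}\big(u(s)-\gamma P^\pi u(s)\big).$$

Put $\psi=(u-\gamma t)\mathbf 1\{u>t\}$. Then $u\le\psi+t$ and $\psi\ge(1-\gamma)W_t\ge0$. Considering the cases $u(s)>t$ and $u(s)\le t$ separately gives

$$\sum_BG_B(s,b_B)\ge\psi(s)-\gamma P^\pi\psi(s)\quad\text{for all }s.$$

Integrate against $d^\pi_y(s)=d_y^\pi(z)q_z(s)$, and use (1) with initial law $q_y$:

$$H^{-2}\,\mathbb E_{q_y}W_t\le\sum_zd_y^\pi(z)\sum_B|G_B(z,b_B)|.$$

Multiply by $\bar d(y)\le\bar h(y)$, sum over $y$, and apply Lemma 4:

$$m(t)\le H^2KC\sum_z\bar d(z)\sum_B|G_B(z,b_B)|.$$

Each block meets $A$ cells, and $\|G_B\|_\nu=\|w_{t,B}\mathcal E_f\|_\nu$. Lemma 2 now completes the proof. □

## B Proof of Theorem 1

Fix a test in which $f=Q^*$ or $f'=Q^*$. Write $t=t_j$, $m=m(t_j)$ and $\bar m=\max\{m,\mu_j\}$. Since $t_j<1$ and $L=\Gamma^{1/\eta}\ge\Gamma$,

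$$\mu_j\ge t_0^{1+\eta},\qquad t_j\mu_j\ge t_0^2. \tag{13}$$

### B.1 Bounding the variance

We have

$$|Y|\le\mathbf 1\{u(s)>t\}\big(u(s)+\gamma u(s')\big)\le2W_t(s)+\gamma W_t(s').$$

By (1) and Assumption 1, every $\sigma$ satisfies

$$\gamma\langle W_t(s')\rangle_\sigma\le\langle W_t(s)\rangle_\sigma\le Cm. \tag{14}$$

It follows that

$$\langle|Y|\rangle_\sigma\le3Cm,\qquad\langle Z^2\rangle_\sigma\le6CLtm,\qquad\langle X^2\rangle_\sigma\le Cm/t,\qquad\langle W^2\rangle_\sigma\le Cm.$$

Moreover, $\langle X\rangle_\sigma=0$ if $f=Q^*$, and $\langle X\rangle_\sigma=\langle Y\rangle_\sigma$ if $f'=Q^*$. The averages over one half of the data therefore satisfy

$$\mathbb E[\hat Z^2\mid\sigma]\le9C^2\bar m^2\Big(1+\frac{Lt}{\bar mM_0}\Big),\qquad
\mathbb E[\hat X^2\mid\sigma]\le9C^2\bar m^2\Big(1+\frac1{t\bar mM_0}\Big),$$

$$\mathbb E[\hat W^2\mid\sigma]\le C^2\bar m^2\Big(1+\frac1{\bar mM_0}\Big).$$

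The two halves are independent given $\sigma$. Using $t<1$, we obtain

$$\operatorname{Var}(S_n)\le328\,C^4\bar m^4\,\Theta,\qquad\Theta:=1+\frac1{t\bar mM_0}+\frac{L^2}{\bar m^2M_0^2}. \tag{15}$$

By (13) and $M_0\ge M/3$, the factor $\Theta$ is at most nine times the expression in parentheses in (6).

### B.2 Bounding the mean

By (3) and (14),

$$m^2\le\mathbb E[\hat W^{(1)}\hat W^{(2)}]\le Cm^2.$$

*The true function.* If $f=Q^*$, the first term of (5) has mean zero. Hence every such test satisfies

$$\mathbb ES_n\le-\frac{\bar m^2}{8C\Lambda^2}. \tag{16}$$

*A bad function.* Suppose $J^*-J(\pi_f)>\epsilon$, and take $f'=Q^*$. The performance difference identity gives

$$J^*-J(\pi_f)=H\,\mathbb E_{s\sim d^{\pi_f}}\big[V^*(s)-Q^*(s,\pi_f(s))\big]\le2CH\,\mathbb E_{\bar d}\,u.$$

Thus $\mathbb E_{\bar d}u>2t_0$, and so $m(t_0)>t_0$.

Let $j$ be the first index with $m(t_{j+1})\le m(t_j)/\Gamma$. It exists because $m(t)=0$ for $t\ge1$. By minimality, $m=m(t_j)\ge\mu_j>0$. This also shows that $t_j<1$.

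By Lemma 3, some cell $B$ has $\|X\|_\nu\ge m/\Lambda$. If $|Y|>2t_{j+1}$, then $\max\{u(s),\gamma u(s')\}>t_{j+1}$. Therefore

$$|Y-Z|\le2W_{t_{j+1}}(s)+2\gamma W_{t_{j+1}}(s').$$

Applying (14) at scale $t_{j+1}$ gives, for every $\sigma$,

$$|\langle Z\rangle_\sigma-\langle X\rangle_\sigma|\le4Cm(t_{j+1})\le\frac m{2\Lambda}.$$

Consequently $\mathbb E[\langle Z\rangle_\sigma\langle X\rangle_\sigma]\ge\|X\|_\nu^2-\|X\|_\nu\, m/(2\Lambda)\ge m^2/(2\Lambda^2)$. Here $\bar m=m$, so this test satisfies

$$\mathbb ES_n\ge\frac{\bar m^2}{4\Lambda^2}. \tag{17}$$

### B.3 Main proof

*Proof.* Consider all tests with $f=Q^*$, together with the test chosen above for each bad $f$. There are at most $\delta e^\iota$ of them. By (15)–(17), each satisfies $\operatorname{Var}(S_n)\le\Gamma^5\Theta\,(\mathbb ES_n)^2$.

For a large enough constant $c$, condition (6) makes each group contain at least $4\Gamma^5\Theta$ clients. By Chebyshev's inequality, each group average has the sign of $\mathbb ES_n$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the groups have that sign with probability at least $1-e^{-\iota}$.

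A union bound shows that, with probability at least $1-\delta$, $Q^*$ survives and every bad $f$ is rejected. This completes the proof. □

## C Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Condition on the behavior policies and fix $(f,\pi)$. Let $e_n=\langle\mathcal E_{f,\pi}\rangle_{\sigma^n}$ and $e^2=N^{-1}\sum_ne_n^2$. Write the two half averages as $e_n+\xi_n$ and $e_n+\xi_n'$. The errors are independent and sub-Gaussian with variance proxy $1/M_0$, and

$$U=e^2+\frac1N\sum_ne_n(\xi_n+\xi'_n)+\frac1N\sum_n\xi_n\xi'_n.$$

With probability at least $1-e^{-\iota'}$, the middle term is at least

$$-2e\sqrt{\iota'/(NM_0)}\ge-e^2/2-\tau/2.$$

For $|\lambda|\le M_0/2$,

$$\mathbb E\exp(\lambda\xi_n\xi'_n)\le\mathbb E\exp\Big(\frac{\lambda^2\xi_n^2}{2M_0}\Big)\le\Big(1-\frac{\lambda^2}{M_0^2}\Big)^{-1/2}\le\exp\Big(\frac{\lambda^2}{M_0^2}\Big).$$

Taking $\lambda=\pm M_0\sqrt{\iota'/N}$ shows that the last term of $U$ lies in $[-\tau,\tau]$ with probability at least $1-2\exp(-\iota')$.

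By Hoeffding's inequality, $|\hat f(\pi)-\mathbb E_\rho f(s,\pi)|\le\sqrt{\iota'/(2NM)}$ with probability at least $1-2\exp(-\iota')$.

Assume that these events hold for all $(f,\pi)$. Then $Q^\pi$ is feasible in (7), since its $e_n$ all vanish. Every feasible $f$ has

$$e^2\le5\tau\le30\sqrt{\iota'/(NM^2)}.$$

By (1) and the definition of the span coefficient,

$$|\mathbb E_\rho f(s,\pi)-J(\pi)|=H|\langle\mathcal E_{f,\pi}\rangle_\pi|\le H\sqrt{\kappa_{\hat\nu}(\pi)}\,e.$$

Since $Q^{\hat\pi}$ is feasible and $\hat\pi$ maximizes (7),

$$J(\pi)-J(\hat\pi)\le H\sqrt{5\tau\,\kappa_{\hat\nu}(\pi)}+\sqrt{2\iota'/(NM)}.$$

This gives (8), because $\kappa_{\hat\nu}\ge1$ and $N\ge4\iota'$.

For (9), note that the $e_n^2\in[0,1]$ are i.i.d. and satisfy $\mathbb E\exp(-e_n^2)\le\exp(-\mathbb Ee_n^2/2)$. Markov's inequality then gives $\|\mathcal E_{f,\pi}\|_\nu^2\le2e^2+2\iota'/N$ with probability at least $1-\exp(-\iota')$. Repeat the last two displays with $\nu$ in place of $\hat\nu$. The total failure probability is at most $6|\mathcal F||\Pi|\exp(-\iota')=\delta$. □

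*Proof of Corollary 1.* Take $R$ from Lemma 1. By (1),

$$\langle G\rangle_\pi=\mathbb E_\nu\langle G\rangle_\sigma+\sum_zd^\pi(z)R(z,\pi_z).$$

The first term is at most $\|G\|_\nu$ in absolute value. For the second, use $d^\pi(z)\le C_\pi\bar h(z)$ and (4). □

## D Proofs of the Lower Bounds

### D.1 Hiding the blocks

Both constructions describe an MDP on blocks and give each block a *label*. Rewards and value functions depend only on labels, and behavior rules are constant on blocks.

A label carried by one block becomes a single state. A label carried by $k\ge2$ blocks becomes $kI$ indexed states. These are split uniformly at random into $k$ blocks of size $I$, with uniform $q_z$. This is the planting device of Foster et al. (2022).

**Lemma 5.** *Suppose the data contain at most $n$ states. Averaged over the split, their law is within total variation $n^2/I$ of a fixed randomized function of the data in which states are replaced by labels.*

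*Proof.* Condition on the sequence of blocks. Two indexed states coincide with probability at most $n^2/I$. If none coincide, then by symmetry the indices are a uniformly random tuple of distinct values within each label. □

We take $I$ so large that $n^2/I\le1/100$.

Each construction has two worlds $\omega=\pm1$ and a state $o$ whose optimal action depends on $\omega$. Suppose the labeled data have total variation at most $1/4$ between the worlds. Then the full data have total variation at most $1/3$. For some world and some split, with probability at least $1/3$, the learner puts probability at least $1/2$ on the wrong action at $o$. In that event its loss is at least $\rho(o)/2$ times the gap of $Q^*$ at $o$.

### D.2 Proof of Theorem 2

*Proof.* **The MDP.** Let $\gamma=10T/(10T+1)$. The blocks are $o$, $x_1,\dots,x_T$, $y_1,\dots,y_{T-1}$, and three absorbing blocks $\top,\bot,\circ$ with rewards $1,0,1/2$. Blocks $x_j$ and $y_j$ share the label $j$, and all other labels are distinct. Put $x_0=\circ$. Let $(\mathrm{win},\mathrm{lose})$ be $(\top,\bot)$ if $\omega=1$ and $(\bot,\top)$ otherwise.

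Define

$$v_j=\frac{1-(2/3)^j+j/T}{20}\le\frac1{10},\qquad b_j=\frac{v_j/\gamma-v_{j-1}}{1-v_{j-1}},\qquad u_j=\frac{v_j/\gamma+b_j/2}{v_{j+1}}.$$

The actions are *go* and *stop*.

- At $o$, both actions pay $1/2$. *Go* leads to $x_1$ and *stop* leads to $\circ$.
- At $x_j$ and $y_j$, *stop* pays $0$ and leads to $\bot$, while *go* pays $1/2$.
- At $x_j$, *go* leads to win with probability $b_j$, and otherwise to $x_{j-1}$.
- At $y_j$, *go* leads to lose with probability $b_j/2$, to $x_{j+1}$ with probability $u_j$, and otherwise to $\circ$.

Clearly $b_j\in[0,1]$. Also,

$$v_{j+1}-v_j-\tfrac23(v_j-v_{j-1})=\frac1{60T}\ge\tfrac53(1/\gamma-1)v_j.$$

This gives

$$v_{j+1}-v_j/\gamma\ge\tfrac23(v_j/\gamma-v_{j-1})\ge\tfrac12b_j(1+v_{j+1}),$$

which is equivalent to $u_j+b_j/2\le1$. So the transition probabilities are valid.

By the definitions of $b_j$ and $u_j$, both $x_j$ and $y_j$ have $Q^*(\cdot,go)=(1+\omega v_j)/2$ and $Q^*(\cdot,stop)=0$. At $o$ the two values are $(1+\omega\gamma v_1)/2$ and $1/2$. Thus $Q^*$ depends only on $\omega$ and the labels, and we let $\mathcal F$ consist of these two functions.

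**The data.** Independently at each block, a client adopts the constant rule *go* with probability $1/5$ and *stop* otherwise. Hence $D=5$. No nonabsorbing block can be visited twice, so $\bar d$ is the occupancy of the policy that plays *go* with probability $1/5$.

Put $\alpha_j=2^{-j}/10$, $y_0=o$ and $u_0=1$. Define

$$\rho(y_j)=2\alpha_j,\qquad\rho(x_j)=\alpha_j-\frac\gamma5\Big(2\alpha_{j-1}u_{j-1}+\mathbf 1\{j<T\}(1-b_{j+1})\alpha_{j+1}\Big)\ge\frac{\alpha_j}{10},$$

for $0\le j<T$ and $1\le j\le T$ respectively. These masses sum to at most $1/2$. Divide the rest equally among the absorbing blocks. The flow equations give $H\bar d(x_j)=\alpha_j$ and $H\bar d(y_j)=2\alpha_j$.

**Coverage.** Block $x_j$ can be reached only from a start in $x_i$ with $i\ge j$, or in $y_i$ with $i\ge j-1$. Hence every policy has $Hd^\pi(x_j)\le10\alpha_j$. The occupancy of $y_j$ does not depend on the policy. Each absorbing block has $\bar d\ge1/6$. Each action has probability at least $1/5$ under $\bar d$ at every block. Therefore $C=50$.

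**Indistinguishability.** At a label $j<T$, the mass sent to win is proportional to $\alpha_jb_j$, and the mass sent to lose is proportional to $2\alpha_j\cdot b_j/2$. These are equal.

The law of a labeled transition therefore depends on $\omega$ only through the moves from $x_T$ to win and the time subsequently spent there. Their total mass is at most $\alpha_T/5=2^{-T}/50$. With $N\le2^T$, the labeled data have total variation at most $1/50$.

By Section D.1, with probability at least $1/3$ the loss is at least $\frac1{10}\cdot\frac{\gamma v_1}2\ge1/1500$. □

### D.3 Proof of Theorem 4

*Proof.* Let $\gamma=1/2$ and $\alpha=\sqrt{2/\kappa}\le1/8$. Set

$$\varepsilon=\min\Big\{\frac1{32},\ \frac1{150\,\alpha\,(NM(M-1))^{1/4}}\Big\}.$$

**The MDP.** The blocks are $o$; $x_1,x_2$ with the common label $x$; $m_0,m_1,m_2$ with the common label $m$; $y_+,y_-$; and the absorbing blocks $\top,\bot,\circ$. The reward is $1$ at $\top$, $0$ at $\bot$, and $1/2$ elsewhere. The process starts at $o$, and the actions are $+$ and $-$. Put $k_1=4$ and $k_2=-4$.

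- At $o$, action $+$ leads to $x_1$ or $x_2$ with equal probability, and $-$ leads to $\circ$.
- At $x_i$, action $+$ leads to $m_0$, and $-$ leads to $m_i$.
- At $m_0$, either action leads to $\top$ or $\bot$ with probabilities $(1\pm\omega\varepsilon)/2$.
- At $m_i$ with $i\in\{1,2\}$, either action leads to $y_\pm$ with probabilities $1/4\pm k_i\varepsilon$, and to $\top$ or $\bot$ with probabilities $1/4\pm\omega\varepsilon(1-k_i)/2$.
- At $y_\pm$, action $+$ leads to $\top$ if $\pm\omega=1$ and to $\bot$ otherwise. Action $-$ leads to $\bot$.

Write $V^*=(1+v)/2$. Then $v(y_\pm)=\pm\omega/2$, and $v(m_i)=\omega\varepsilon/2$ for all three values of $i$. So $Q^*$ depends only on $\omega$ and the labels, which defines $\mathcal F$.

Let $\Pi=\{\pi_+,\pi_-\}$, where $\pi_\pm$ plays $\pm$ at $o$ and $+$ elsewhere. Both policies have $Q^\pi=Q^*$, and $J(\pi_+)-J(\pi_-)=\omega\varepsilon/16$.

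**The data.** A client draws three independent uniform signs $\xi_0,\xi_1,\xi_2$. It plays $\xi_0$ at $o$. At $x_i$ it plays $-$ with probability $p_i$, where

$$p_1=\tfrac34+\alpha\xi_1,\qquad p_2=\tfrac14+\alpha\xi_2.$$

It plays $-$ at $y_\pm$ and $+$ at all remaining blocks. Under $\pi_\pm$ the largest ratio $d^\pi/\bar d$ is $8$, attained at $(x_1,+)$.

Given $\xi_0=+$, the occupancy $d^\sigma$ is affine in $(p_1,p_2)$ and equals $d^{\pi_+}$ at $(0,0)$. Hence $d^{\pi_+}=\mathbb E[\beta d^\sigma]$ for

$$\beta=2\cdot\mathbf 1\{\xi_0=+\}\Big(1-\frac{3\xi_1+\xi_2}{4\alpha}\Big),\qquad\mathbb E\beta^2\le\frac2{\alpha^2}=\kappa.$$

For $\pi_-$, take $\beta=2\cdot\mathbf 1\{\xi_0=-\}$.

There are eight equally likely client types. By a Chernoff bound, all of them have frequency at least $1/16$ with probability at least $1-8e^{-N/64}$. In that event $\hat\nu\ge\nu/2$, so $\kappa_{\hat\nu}\le2\kappa$.

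**Indistinguishability.** Reveal each client's $\xi_0$ and $\xi_1+\xi_2$ to the learner. For a client with $\xi_0=+$, the difference between the probabilities of moving from label $m$ to $\top$ and to $\bot$ is

$$\omega\varepsilon\big(1-2(p_1-p_2)\big)=-2\omega\varepsilon\alpha(\xi_1-\xi_2).$$

So the labeled data of a client with $\xi_0=-$ or $\xi_1=\xi_2$ do not depend on $\omega$.

For any other client, $\xi:=\xi_1=-\xi_2$ is still uniform. Put $\theta=\varepsilon\alpha$. From label $m$, the next state is

- $\top$ or $\bot$ with probabilities $3/8\mp2\omega\theta\xi$;
- $y_\pm$ with probabilities $1/8\pm(\varepsilon+4\theta\xi)$.

The law of a labeled transition therefore has the form $P_0\cdot(1+\xi\theta g_\omega)$. Here $P_0$ does not depend on $\omega$ or $\xi$, the function $g_\omega$ has mean zero under $P_0$, and $|g_\omega|\le43$.

Let $P_\omega$ be the law of this client's $M$ labeled transitions, averaged over $\xi$. Put $v_0=\theta^2\mathbb E_{P_0}g_\omega^2$. With $\xi'$ an independent copy of $\xi$,

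$$1+\chi^2(P_\omega\,\|\,P_0^{\otimes M})=\mathbb E(1+\xi\xi'v_0)^M=\sum_k\binom M{2k}v_0^{2k}\le\exp\Big(\binom M2v_0^2\Big).$$

The choice of $\varepsilon$ gives $N\binom M2v_0^2\le1/200$. By independence across clients, each world is within total variation $1/20$ of the same reference law.

By Section D.1, with probability at least $1/3$ the loss is at least $\varepsilon/32$. Since $J^*=\max_{\pi\in\Pi}J(\pi)$, this completes the proof. □
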